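\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Vb}{\mathbb{V}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Xb}{\mathbb{X}}
\newcommand{\Yb}{\mathbb{Y}}
\newcommand{\Hf}{\mathbf{H}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\curl}{curl}
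\DeclareMathOperator{\dv}{div}

\title[Global stabilizability of Navier--Stokes equations with memory]{Global stabilizability of 2D and 3D Navier--Stokes equations with memory around an arbitrary steady state in smooth domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Navier--Stokes equations with viscosity $\eta$ and memory kernel $\kappa e^{-\lambda t}$ in a smooth bounded connected domain of dimension two or three. The walls are no-slip, and the control acts in an arbitrary nonempty open subset. We prove that every steady state can be stabilized from every solenoidal $H^1_0$ initial velocity, along a global strong solution, at any exponential rate below $\nu_0=\lambda+\kappa/\eta$. During an arbitrarily short initial interval the control is open loop and depends on the data. Afterwards it is a fixed linear feedback of finite rank. The theorem of Akram, Bag and Mohan requires a small steady state and a small initial perturbation, and gives rates below $\lambda$. If the control region is not dense, we also show that no rate above $\nu_0$ is attainable in $H^2$ for a dense set of initial velocities. The main step is the global approximate controllability in $L^4$ of the velocity together with its memory.
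\end{abstract}

\maketitle
\noindent\textbf{Keywords.} Navier--Stokes equations with memory; Global stabilization; Finite-dimensional feedback; Approximate controllability; Boundary layers.\\[1mm]
\noindent\textbf{MSC Classification (2020).} 35Q30 $\cdot$ 93D15 $\cdot$ 93B05 $\cdot$ 76A10

\section{Introduction}

In a viscoelastic liquid, such as a dilute polymer solution, the stress depends on earlier deformations as well as on the present one. The Oldroyd model of order one describes this by adding an exponentially weighted time integral of the viscous term to the Navier--Stokes equations (NSEs). To bring such a fluid to a steady motion, a control has to correct the velocity and also the history stored in the integral. We show that a force acting in a small region can do both, however strong the steady motion is and however far from it the fluid starts.

\subsection{Model problem and formulation}
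Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$, and let $\Oc\subset\Omega$ be open and nonempty. Given $\eta,\kappa,\lambda>0$ and $f_\infty\in L^2(\Omega)^d$, consider
\begin{equation}\label{eq:model}
\left\{\begin{aligned}
&y_t-\eta\Delta y+(y\cdot\nabla)y+\nabla p-\kappa\int_0^te^{-\lambda(t-s)}\Delta y(s)\,ds=f_\infty+u&&\text{in }\Omega\times(0,\infty),\\
&\dv y=0,\qquad y|_\Gamma=0,\qquad y(0)=y_0.
\end{aligned}\right.
\end{equation}
A \emph{control} $u$ belongs to $L^2(0,T;L^2(\Omega)^d)$ for each finite $T$ and vanishes outside $\Oc$. Pressures have mean zero.

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm. Let $\Hb$ be the space of solenoidal $L^2$ fields with zero normal trace, and let
\[
\Vb=\Hb\cap H^1_0(\Omega)^d,\qquad \Lb=\Hb\cap L^4(\Omega)^d.
\]
Let $\Pb$ be the Leray projection and $A=-\Pb\Delta$ the Stokes operator, with $D(A)=\Vb\cap H^2(\Omega)^d$. Put $B(a,b)=\Pb[(a\cdot\nabla)b]$ and $B_s(a,b)=B(a,b)+B(b,a)$. We also set
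\[
\gamma=\frac\kappa\eta,\qquad \nu_0=\lambda+\gamma,\qquad \Mc y(t)=\int_0^te^{-\lambda(t-s)}y(s)\,ds .
\]
With $w=e^{-\lambda t}w_0+\Mc y$, problem \eqref{eq:model} is the case $w_0=0$ of
\begin{equation}\label{eq:sys}
y'+\eta Ay+\kappa Aw+B(y,y)=\Pb(f_\infty+u),\qquad w'+\lambda w=y,\qquad (y,w)(0)=(y_0,w_0).
\end{equation}
We allow any $(y_0,w_0)\in\Vb\times D(A)$. A solution is \emph{strong} on $[0,T]$ if $y$ belongs to
\[
\Xb_T=L^2(0,T;D(A))\cap H^1(0,T;\Hb)\cap C([0,T];\Vb).
\]
In that case $w\in H^1(0,T;D(A))$. The usual contraction argument gives a unique strong solution for a short time, and it continues as long as $\|y\|_{\Vb}+\|Aw\|$ stays bounded.

Throughout, $y_\infty\in D(A)$ is any solution of
\begin{equation}\label{eq:steady}
\Big(\eta+\frac\kappa\lambda\Big)Ay_\infty+B(y_\infty,y_\infty)=\Pb f_\infty ,
\end{equation}
$p_\infty$ is its pressure, and $w_\infty=y_\infty/\lambda$. At least one solution exists for every $f_\infty$ \cite{Temam}. We look for a control under which $(y,w)$ tends to $(y_\infty,w_\infty)$ at a prescribed exponential rate.

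\subsection{Literature survey and motivations}
For the NSEs without memory, local interior stabilization of an unstable steady state is due to Barbu \cite{Barbu} and, with finitely many actuators, to Barbu and Triggiani \cite{BT}. The linear problem reduces to unique continuation for adjoint eigenfunctions; see \cite{BaTa,FL}. Feedback laws for fluids with memory are studied in \cite{Mun,DMM}, and for the Burgers equation with memory in \cite{AM,SK}. The memory creates a finite accumulation point in the spectrum, which limits the decay obtainable by bounded feedback \cite{AM,SN}. It also destroys the null controllability of the Stokes system \cite{FMS}.

Our starting point is the main theorem of Akram, Bag and Mohan \cite[Section 3]{ABM}. In a $C^2$ domain, they stabilize \eqref{eq:model} by linear feedback at any rate $\nu<\lambda$, provided that both $\|y_\infty\|_{H^2}$ and $\|y_0-y_\infty\|_{\Vb}$ are small. They reach the range $\nu<\nu_0$ only for $y_\infty=0$. A better local analysis alone does not remove the smallness of $y_\infty$. Indeed, in \eqref{eq:model} the memory starts from $0$, while its equilibrium value is $y_\infty/\lambda$. For large $y_\infty$ the system is therefore far from equilibrium even when $y_0=y_\infty$.

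This leads to a global control problem with no-slip walls. For $\kappa=0$ that problem, posed by J.-L.~Lions, was recently solved by Huang, Liu and Zhuo \cite{HLZ} and by Liao, L\"u, Wang and Zhang \cite{LLWZ}; see also \cite{HLZZ}. Their theorems do not apply to \eqref{eq:model}, where the memory term is of second order and acts throughout $\Omega$. We know of no earlier global stabilization result for large steady states of \eqref{eq:model} with a localized control.

\subsection{Contributions, Methodology, and Novelty}
Our main result, Theorem \ref{th:main}, removes both smallness assumptions of \cite{ABM} and enlarges the range of rates. For every steady state, every $(y_0,w_0)\in\Vb\times D(A)$ and every $\nu\in(0,\nu_0)$, it gives a control and a global strong solution with
\[
\|y(t)-y_\infty\|_{\Vb}+\|w(t)-w_\infty\|_{H^2}\le Ce^{-\nu t},\qquad t\ge0 .
\]
After an arbitrarily short open-loop phase, the control is a finite-rank linear feedback that does not depend on the data. Theorem \ref{th:sharp} shows that, when $\Oc$ is not dense, no rate above $\nu_0$ can be achieved in $H^2$ for all data.

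The open-loop phase needs a smooth boundary, and we give no bound on its cost. For small data and small $y_\infty$ this phase is unnecessary and a $C^2$ boundary suffices (Remark \ref{rem:small}). We do not treat the endpoint $\nu=\nu_0$.

The proof has a local and a global part. In the local part we stabilize the whole linearization at $y_\infty$, using Fredholm theory in place of explicit eigenvalues. We then show that the feedback attracts all states close to $(y_\infty,w_\infty)$ in $L^4\times L^4$.

The global part (Theorem \ref{th:approx}) steers $(y,w)$ into that neighborhood. To change the velocity we follow the scheme of \cite{LLWZ}. A return flow in the sense of Coron \cite{Coron} transports the velocity as a one-form, at the price of a slip at the wall. The slip is cancelled by the steady streaming \cite{Riley} of oscillating boundary layers. The idea of spreading the oscillation over lacunary frequencies, so that Hardy's inequality and a modified energy give stability, is also taken from \cite{LLWZ}. The $L^4$ norm is used for a similar purpose in \cite{HLZ}. We prove everything that we need from this scheme. The memory raises three further difficulties.
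\begin{itemize}
\item It enters the mean boundary layer at leading order. The streaming law becomes a Volterra equation, and a layer remains in $w$ after the oscillations stop. This layer is small in $L^4$ but in general not in $H^1$, which dictates the norm of the local theorem.
\item Free evolution does not smooth \eqref{eq:sys}, whereas the constructions of \cite{HLZ,LLWZ} start from a smooth state. In three dimensions our stability estimate tolerates only errors of size $\ep^{1/2}$, where $\ep$ is the layer thickness, so we cannot simply replace the data by smooth data. We build a separate corrector for the rough part from the Stokes resolvent.
\item The variable $w$ must be steered too. We do this by many rapid changes of the velocity, each of which leaves $w$ almost unchanged.
\end{itemize}

\subsection{Organization}
Section \ref{sec:lin} constructs the feedback for the linearized system. Section \ref{sec:full} treats the nonlinear system and ends with the main theorem and the optimality of the rate. Appendix \ref{app} contains the boundary layer construction.

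\section{Linearized System}\label{sec:lin}

Put $z=y-y_\infty$ and $m=w-w_\infty$. As in the regularity argument of \cite{ABM}, we use the combination $v=z+\gamma m$. For $X=(v,m)$, system \eqref{eq:sys} becomes
\begin{equation}\label{eq:X}
X'=\Ac X+\Bc u-(B(z,z),0),\qquad z=v-\gamma m,
\end{equation}
where $\Bc u=(\Pb u,0)$, $A_1=B_s(y_\infty,\cdot)$ and
\[
\Ac(v,m)=\big(-\eta Av-A_1(v-\gamma m)+\gamma(v-\nu_0m),\ v-\nu_0m\big).
\]
Since $w$ is measured from $w_\infty$, the source $e^{-\lambda t}Ay_\infty$ that limits the rate in \cite{ABM} does not appear. The operator $A_1$ is bounded from $\Vb$ to $\Hb$ and, because $y_\infty\in L^\infty$, from $\Hb$ to $\Vb'$. We consider $\Ac$ on $\Hf=\Vb'\times\Hb$ with $D(\Ac)=\Vb\times\Hb$, and complexify when discussing the spectrum.

\subsection{Analytic Semigroup and Spectral Analysis}

\begin{Theorem}\label{th:spec}
The operator $\Ac$ generates an analytic semigroup on $\Hf$, and $\mu-\Ac$ is Fredholm of index zero for $\mu\ne-\nu_0$. For $\nu<\nu_0$, the spectrum in $\{\Re\mu\ge-\nu\}$ consists of finitely many eigenvalues of finite algebraic multiplicity.
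\end{Theorem}

\begin{proof}
The operator $\operatorname{diag}(-\eta A,-\nu_0)$ generates an analytic semigroup. It differs from $\Ac$ by an operator bounded from $\Hb\times\Hb$ to $\Hf$. This perturbation has relative bound zero, because $\|v\|^2\le\|v\|_{\Vb}\|v\|_{\Vb'}$. The first assertion follows.

As a map from $D(\Ac)$ to $\Hf$, the operator $\mu-\Ac$ is the sum of
\[
(v,m)\mapsto\big(\eta Av-\gamma(A_1-\nu_0)m,\ (\mu+\nu_0)m\big)
\quad\text{and}\quad
(v,m)\mapsto\big((\mu-\gamma+A_1)v,\ -v\big).
\]
The first map is triangular and invertible for $\mu\neq-\nu_0$, and the second is compact. By the analytic Fredholm theorem, the spectrum in the connected set $\mathbb C\setminus\{-\nu_0\}$ is discrete and consists of eigenvalues of finite algebraic multiplicity. Its part in $\{\Re\mu\ge-\nu\}$ is bounded by sectoriality, hence finite.
\end{proof}

\subsection{Stabilizability}
The adjoint eigenfunctions solve an Oseen system with complex viscosity, so we need the following variant of the result of \cite{FL}. In both dimensions, $\curl a\times b$ denotes the field with components $\sum_jb_j(\partial_ja_i-\partial_ia_j)$, and $(\nabla a)^Tb$ the field with components $\sum_jb_j\partial_ia_j$.

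\begin{Lemma}\label{lem:ucp}
Let $\phi\in H^2(\Omega;\mathbb C^d)$ satisfy $\dv\phi=0$ and $-\Delta\phi+\nabla\pi=F$, where $|F|\le C|\curl\phi|+b|\phi|$ with $b\in L^6(\Omega)$. If $\phi=0$ in $\Oc$, then $\phi=0$ in $\Omega$.
\end{Lemma}

\begin{proof}
Take concentric balls $D_1\Subset D_2\Subset D_3\Subset\Omega$ with $\phi=0$ in $D_1$. By connectedness it suffices to show that $\phi=0$ in $D_2$. The Carleman estimate of \cite{IP} provides a smooth, radially strictly decreasing function $\varphi$ with the following property. If $g\in H^1_0(D_3)$ vanishes in $D_1$ and $\Delta g=g_0+\dv g_1$ with $g_0,g_1\in L^2$, then for large $s$ and $E=e^{s\varphi}$,
\[
s^{3/2}\|Eg\|+s^{1/2}\|E\nabla g\|\le C\big(\|Eg_0\|+s\|Eg_1\|\big).
\]
Let $\omega=\curl\phi$, so that $\Delta\phi=-\curl\omega$ and $\Delta\omega=-\curl F$. Choose $\chi\in C_c^\infty(D_3)$ equal to one on $D_2$, and let $E_2$ be the value of $E$ on $\partial D_2$. Commutators with $\chi$ are supported where $E\le E_2$. Applying the estimate to $\chi\phi$ and $\chi\omega$ therefore gives
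\begin{align*}
s^{1/2}\|E\chi\phi\|+s^{-1/2}\|\nabla(E\chi\phi)\|&\le C\big(\|E\chi\omega\|+E_2\big),\\
s^{1/2}\|E\chi\omega\|&\le C\big(\|E\chi\omega\|+\|E\chi\phi\|_{L^3}+E_2\big).
\end{align*}
Since $\|g\|_{L^3}^2\le C\|g\|\|\nabla g\|$, the first line also bounds $\|E\chi\phi\|_{L^3}$. For large $s$ the second line then gives $\|E\chi\omega\|\le CE_2$, so $\|E\chi\phi\|\le CE_2$. Letting $s\to\infty$ yields $\phi=0$ in $D_2$.
\end{proof}

\begin{Theorem}\label{th:lin}
For every $\nu\in(0,\nu_0)$ there is a real finite-rank operator $K\in\mathcal L(\Hf,L^2(\Omega)^d)$, with range in $C_c^\infty(\Oc)^d$, such that $\|e^{t(\Ac+\Bc K)}\|_{\mathcal L(\Hf)}\le Ce^{-\nu t}$ for $t\ge0$.
\end{Theorem}

\begin{proof}
We first check the Hautus condition
\begin{equation}\label{eq:hautus}
\operatorname{Ran}(\mu-\Ac)+\Bc\,C_c^\infty(\Oc)^d=\Hf,\qquad\mu\ne-\nu_0 .
\end{equation}
The left side is closed by Theorem \ref{th:spec}. Let $(\phi,\psi)\in\Vb\times\Hb$ annihilate it for the bilinear pairing. Then $\phi=0$ in $\Oc$. Pairing with $(\mu-\Ac)((\mu+\nu_0)m,m)$ for $m\in\Vb$ gives
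\[
\eta(\mu+\nu_0)A\phi+(\mu+\lambda)(\mu\phi+A_1^*\phi)=0,\qquad
A_1^*\phi=\Pb\big[2(\nabla y_\infty)^T\phi-\curl\phi\times y_\infty\big].
\]
Since $y_\infty\in L^\infty\cap W^{1,6}$, we have $\phi\in D(A)$, and Lemma \ref{lem:ucp} gives $\phi=0$. Pairing with $(\mu-\Ac)(0,m)$ then gives $\psi=0$. This proves \eqref{eq:hautus}.

Let $\Pi$ be the real finite-rank spectral projection for $\{\Re\mu\ge-\nu\}$. Choose a finite-dimensional subspace $G\subset C_c^\infty(\Oc)^d$ with $\Pi\Bc G=\Pi\Bc\,C_c^\infty(\Oc)^d$. By \eqref{eq:hautus}, the finite-dimensional pair $(\Ac|_{\Pi\Hf},\Pi\Bc|_G)$ is controllable. Pole placement gives $K_0:\Pi\Hf\to G$ that moves its eigenvalues into $\{\Re\mu<-\nu\}$. Set $K=K_0\Pi$. Then $\Ac+\Bc K$ is block triangular, generates an analytic semigroup, and has spectral bound less than $-\nu$.
\end{proof}

\section{Full System}\label{sec:full}

\subsection{Local stabilizability}
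The Stokes semigroup is bounded and strongly continuous on $\Lb$ \cite{FS}, and solenoidal test fields are dense in $\Lb$ \cite{Galdi}. We also use
\begin{equation}\label{eq:L4}
\|g\|_{L^4}\le C\|g\|^{1/4}\|g\|_{H^1}^{3/4},\qquad
\|e^{-tA}\|_{\mathcal L(\Vb',\Lb)}\le Ct^{-7/8},\qquad
\|B(a,b)\|_{\Vb'}\le\|a\|_{L^4}\|b\|_{L^4}.
\end{equation}
The second bound follows from the first and the spectral theorem.

\begin{Lemma}\label{lem:mild}
Consider \eqref{eq:X} with $u=KX$, where $K$ is zero or is given by Theorem \ref{th:lin}.
\begin{itemize}
\item[(a)] For $X_0$ in a bounded subset of $\Lb\times\Lb$ there is a unique mild solution in $C([0,T];\Lb\times\Lb)$, with a common $T>0$. It is a Lipschitz function of $X_0$.
\item[(b)] If $X_0\in\Vb\times D(A)$, a mild solution on any interval $[0,T]$ is strong. For $0\le\nu<\nu_0$,
\[
\|e^{\nu t}v\|_{\Xb_T}+\|e^{\nu t}m\|_{H^1(0,T;D(A))}\le C\big(\|X_0\|_{\Vb\times D(A)}+\|e^{\nu t}X\|_{L^2(0,T;\Hb\times\Hb)}\big),
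\]
where $C$ depends on a bound for $\sup_t\|z\|_{L^4}$ but not on $T$.
\end{itemize}
\end{Lemma}

\begin{proof}
Write the system as
\begin{equation}\label{eq:vh}
v'+\eta Av=h:=-A_1z-B(z,z)+\gamma(v-\nu_0m)+\Pb KX,\qquad m'+\nu_0m=v .
\end{equation}
The map $X\mapsto h$ is Lipschitz from bounded subsets of $\Lb\times\Lb$ to $\Vb'$. Hence (a) follows from \eqref{eq:L4} by contraction in Duhamel's formula.

For (b), we have $\|B(z,z)\|\le C\|z\|_{L^4}\|z\|^{1/8}\|Az\|^{7/8}$ and $\|A_1z\|\le C\|z\|^{1/2}\|Az\|^{1/2}$. Thus, for every $\theta>0$,
\begin{equation}\label{eq:h}
\|h\|\le\theta\big(\|Av\|+\|Am\|\big)+C_\theta\|X\|_{\Hb\times\Hb}.
\end{equation}
Since $\nu<\nu_0$, the second equation in \eqref{eq:vh} bounds $e^{\nu t}Am$ in $H^1(0,T;\Hb)$ by $C(\|Am_0\|+\|e^{\nu t}Av\|_{L^2(0,T;\Hb)})$. Apply maximal $L^2$ regularity to $e^{\nu t}v$ and take $\theta$ small. This proves the estimate as long as the solution is strong. The estimate prevents blow-up in $\Vb\times D(A)$, so the solution is strong up to $T$.
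\end{proof}

\begin{Theorem}\label{th:local}
Let $\nu\in(0,\nu_0)$. There are $\delta_0,C>0$ and a finite-rank operator $\mathbf K\in\mathcal L(\Hb\times\Hb,L^2(\Omega)^d)$, with range in $C_c^\infty(\Oc)^d$, with the following property. Let $(y_0,w_0)\in\Vb\times D(A)$ satisfy
\begin{equation}\label{eq:basin}
\|y_0-y_\infty\|_{L^4}+\|w_0-w_\infty\|_{L^4}<\delta_0,
\end{equation}
and put $R_0=\|y_0-y_\infty\|_{\Vb}+\|w_0-w_\infty\|_{H^2}$. Then \eqref{eq:sys} with $u=\mathbf K(y-y_\infty,w-w_\infty)$ has a unique global strong solution, and
\begin{align}
\|y(t)-y_\infty\|_{\Vb}+\|w(t)-w_\infty\|_{H^2}&\le CR_0e^{-\nu t}\quad\text{for all }t\ge0,\label{eq:dec1}\\
\|y(t)-y_\infty\|_{H^2}+\|p(t)-p_\infty\|_{H^1}&\le CR_0e^{-\nu t}\quad\text{for a.e. }t\ge1.\label{eq:dec2}
\end{align}
\end{Theorem}

\begin{proof}
Fix $\nu<\nu_1<\nu_2<\nu_0$. Take $K$ from Theorem \ref{th:lin} for the rate $\nu_2$, and put $\mathbf K(z,m)=K(z+\gamma m,m)$. For a mild solution on $[0,T]$ let
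\[
M=\sup_{t\le T}e^{\nu_1t}\|X(t)\|_{\Lb\times\Lb},\qquad N=\|X_0\|_{\Lb\times\Lb}+M^2 .
\]
Since $h\in L^2(0,T;\Vb')$, we have $X\in L^2(0,T;D(\Ac))\cap H^1(0,T;\Hf)$. Duhamel's formula for $\Ac+\Bc K$ therefore applies and gives $\|X(t)\|_{\Hf}\le CNe^{-\nu_1t}$.

For $\ell>\nu_1$ write $v'+(\eta A+\ell)v=h+\ell v$. The last bound shows that
\[
\|h+\ell v\|_{\Vb'}\le C\|v\|_{L^4}+C_\ell Ne^{-\nu_1t},
\]
with $C$ independent of $\ell$. We use \eqref{eq:L4} in Duhamel's formula. The integral $\int_0^\infty t^{-7/8}e^{-(\ell-\nu_1)t}dt$ tends to zero as $\ell\to\infty$, so the term $C\|v\|_{L^4}$ is absorbed for large $\ell$. We get $\|v(t)\|_{L^4}\le CNe^{-\nu_1t}$, and the equation for $m$ gives the same bound for $m$. Thus
\begin{equation}\label{eq:boot}
M\le C\big(\|X_0\|_{\Lb\times\Lb}+M^2\big).
\end{equation}
For small $\delta_0$, continuity in $T$ yields $M\le2C\|X_0\|_{\Lb\times\Lb}$, and the solution is global. Lemma \ref{lem:mild}(b) now bounds $e^{\nu t}v$ in $\Xb_\infty$ and $e^{\nu t}m$ in $H^1(0,\infty;D(A))$ by $CR_0$. This gives \eqref{eq:dec1}.

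Let a dot denote a difference quotient in time. Then $\|\dot h\|_{\Vb'}\le C(\|\dot v\|_{L^4}+\|\dot m\|_{L^4})$. The energy identity and \eqref{eq:L4} give $\frac d{dt}\|\dot v\|^2\le C(\|\dot v\|^2+\|\dot m\|_{\Vb}^2)$. Integrating and passing to the limit, we find for a.e. $t\ge1$
\[
\|v'(t)\|^2\le C\int_{t-1}^t\big(\|v'\|^2+\|m'\|_{\Vb}^2\big)\,ds\le CR_0^2e^{-2\nu t}.
\]
Now \eqref{eq:vh} and \eqref{eq:h} bound $\|Av(t)\|$, and hence $\|Az(t)\|$. Every term other than $\nabla(p-p_\infty)$ in the unprojected equation for $z$ then has $L^2$ norm at most $CR_0e^{-\nu t}$. This proves \eqref{eq:dec2}.
\end{proof}

\begin{Remark}\label{rem:small}
Up to this point a $C^2$ boundary suffices. If $\|y_\infty\|_{L^4}$ is small, we may use the feedback built for the steady state $0$ and count $A_1z$ with the nonlinear term. This adds $C\|y_\infty\|_{L^4}M$ to the right side of \eqref{eq:boot}, so $\delta_0$ is uniform for small $y_\infty$. Then \eqref{eq:basin} holds with $w_0=0$ whenever $y_\infty$ and $y_0-y_\infty$ are small in $L^4$. In the setting of \cite{ABM}, feedback alone therefore gives every rate $\nu<\nu_0$.
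\end{Remark}

\subsection{Approximate controllability}
Let $0<T\le1$, and let $\Yb_T$ be the space of solenoidal fields in $L^2(0,T;H^2)\cap H^1(0,T;L^2)$, with no boundary condition. For a fixed $w_0\in D(A)$ and $Y\in\Yb_T$ define the residual
\[
\Rc(Y)=\Pb\big[Y_t-\eta\Delta Y-\kappa\Delta(e^{-\lambda t}w_0+\Mc Y)+(Y\cdot\nabla)Y-f_\infty\big].
\]
We write $F\equiv\widetilde F$ if $F-\widetilde F=\Pb u$ for some control $u$. Controlled strong solutions are thus the fields $y\in\Xb_T$ with $\Rc(y)\equiv0$. We abbreviate $L^q(0,T;E)$ to $L^qE$, and note that
\begin{equation}\label{eq:inv}
(1+\gamma\Mc)^{-1}g(t)=g(t)-\gamma\int_0^te^{-\nu_0(t-s)}g(s)\,ds .
\end{equation}

Let $\rho$ be the distance to $\Gamma$. By Hardy's inequality there is $c_*>0$ with $c_*\|r/\rho\|^2\le\frac\eta4\|\nabla r\|^2$ for $r\in\Vb$. For $F\in L^2\Hb$ and $\ep>0$ set
\[
[F]_\ep=\ep\|F\|_{L^2\Hb}+\inf\big\{\|F_0\|_{L^1\Hb}+\|F_1\|_{L^2\Vb'}+\ep^{-1}\|G\|_{L^2\Hb}+\|G\|_{L^\infty\Hb}\big\}.
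\]
The infimum is over all decompositions $F=F_0+F_1+G'$ with $G\in C([0,T];\Hb)\cap H^1(0,T;\Vb')$. The next lemma turns approximate solutions into exact ones.

\begin{Lemma}\label{lem:stab}
For every $M>0$ there are $\ep_0,c_0,C>0$ such that the following holds for $\ep\le\ep_0$ and $T\le1$. Let $Y=Y_1+Y_2\in\Yb_T$ with $Y_1$ smooth. Suppose that, for a smooth matrix field $S$ and a function $a\ge0$ with $\int_0^Ta\,dt\le M$,
\begin{equation}\label{eq:hyp}
\|Y_2\|_{L^\infty H^1}\le M,\quad |Y_1|+\rho|\nabla Y_1|\le\frac M\ep,\quad |S|\le M\ep,\quad|\nabla Y_1-S_t|\le a(t)+\frac{c_*}{\rho^2}.
\end{equation}
Let $r_0\in\Vb$ and $F\in L^2\Hb$ satisfy $N:=\|r_0\|+\ep\|\nabla r_0\|+[F]_\ep\le c_0\ep^{1/2}$. Then there is $r\in\Xb_T$ with $r(0)=r_0$, $\Rc(Y+r)=\Rc(Y)-F$ and
\[
\sup_{t\le T}\big(\|r\|+\ep\|\nabla r\|+\ep\|A\Mc r\|\big)+\|r\|_{L^2\Vb}\le CN .
\]
\end{Lemma}

\begin{proof}
We may assume $N>0$. Fix a decomposition of $F$ for which the sum in the infimum is at most $2N$. The equation for $r$ is
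\[
r'+\eta Ar+\kappa A\Mc r+\mathcal N=-F,\qquad\mathcal N=B_s(Y,r)+B(r,r).
\]
We estimate its local strong solution for as long as $\ep\|\nabla r\|^2\le1$. The inequalities of Hardy, Sobolev and Agmon give
\[
\|\mathcal N\|\le C\ep^{-1}\|\nabla r\|+C(M+\|\nabla r\|)\|\nabla r\|^{1/2}\|Ar\|^{1/2}\le\tfrac\eta4\|Ar\|+C\ep^{-1}\|\nabla r\| .
\]
Put $E_1=\|\nabla r\|^2+\kappa\|A\Mc r\|^2$. Testing with $Ar$ and using $r=(\Mc r)'+\lambda\Mc r$, we obtain
\begin{equation}\label{eq:E1}
E_1'+\eta\|Ar\|^2\le C_1\big(\ep^{-2}\|\nabla r\|^2+\|F\|^2\big).
\end{equation}
The equation itself gives
\begin{equation}\label{eq:rt}
\ep\|r'\|\le C\big(\ep\|Ar\|+\|\nabla r\|+\ep\|A\Mc r\|+\ep\|F\|\big).
\end{equation}

Next we test with $r$. Among the convective terms only $\int_\Omega(r\cdot\nabla)Y\cdot r$ remains. The contribution of $Y_2$ is at most $C\|r\|^{1/2}\|\nabla r\|^{3/2}$, and that of $c_*\rho^{-2}$ is at most $\frac\eta4\|\nabla r\|^2$. We move the time derivatives off $S$ and $G$. With
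\[
E_0=\tfrac12\|r\|^2+\tfrac\kappa2\|\nabla\Mc r\|^2+(Sr,r)+(G,r)
\]
this gives
\[
E_0'+\tfrac\eta2\|\nabla r\|^2\le(C+a)\|r\|^2+C\big(\|r\|+\ep^{-1}\|G\|\big)\ep\|r'\|+\|F_0\|\|r\|+C\|F_1\|_{\Vb'}^2 .
\]
Let $\beta=\eta/(4C_1)$ and $E=E_0+\beta\ep^2E_1+9N^2$. If $M\ep\le\frac14$, then $E\ge\frac18\|r\|^2+\beta\ep^2E_1+N^2$. Add $\beta\ep^2$ times \eqref{eq:E1} to the last differential inequality, insert \eqref{eq:rt}, and use Young's inequality. The result is
\[
E'+\tfrac\eta8\|\nabla r\|^2\le C\Big(1+a+\frac{\|F_0\|}N\Big)E+C\big(\|F_1\|^2_{\Vb'}+\ep^{-2}\|G\|^2+\ep^2\|F\|^2\big).
\]
Gronwall's lemma yields $E+\int\|\nabla r\|^2dt\le CN^2$. In particular $\ep\|\nabla r\|^2\le Cc_0^2<\frac12$ for small $c_0$. Hence the solution and the estimates extend to $[0,T]$.
\end{proof}

Taking $Y_1=0$ and $\ep=\ep_0$ gives ordinary continuous dependence. For $Y$ bounded in $L^\infty H^1$, small data $(r_0,F)\in\Vb\times L^2\Hb$ produce a small $(r,\Mc r)\in C([0,T];\Vb\times D(A))$.

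Let $\Uc$ be the space of solenoidal fields $U\in C^\infty(\overline\Omega)^d$ such that $U-\nabla\theta\in C_c^\infty(\Oc)^d$ for some $\theta\in C^\infty(\overline\Omega)$. Let $\Uc_0$ consist of those tangent to $\Gamma$. The trace of such a field is the surface gradient $\nabla_\Gamma\theta$. Put $L_Uy=\Pb(\curl y\times U)$. Since $\curl U$ is supported in $\Oc$, every finite combination $W$ of fields in $\Uc$ with smooth time-dependent coefficients satisfies
\begin{equation}\label{eq:pot}
B_s(W,Y)\equiv L_WY,\qquad\Rc(Y+W)\equiv\Rc(Y)+L_WY .
\end{equation}
The following lemma is essentially \cite[Lemmas 2.2, 2.3 and Section 3.2]{LLWZ}. We include a proof.

\begin{Lemma}\label{lem:return}
{\rm(a)} The traces of fields in $\Uc_0$ are $C^\infty$-dense in $\{\nabla_\Gamma\theta:\theta\in C^\infty(\Gamma)\}$.

{\rm(b)} Let $e\in C_c^\infty(\Omega)^d$. There are $u^0\in C_c^\infty((0,1)\times\Oc)^d$ and a finite sum $b(s)=\sum_l\beta_l(s)U_l$, with $U_l\in\Uc_0$, $\beta_l\in C_c^\infty(0,1)$ and $\int_0^1\beta_l=0$, such that every solution of
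\begin{equation}\label{eq:transport}
\psi_s+(b\cdot\nabla)\psi+(\nabla b)^T\psi=u^0
\end{equation}
satisfies $\psi(1)=\psi(0)+e$.
\end{Lemma}

\begin{proof}
Fix a ball $D_0\Subset\Oc$. For $g\in C_c^\infty(D_0)$ with mean zero, let $\theta_g$ solve $\Delta\theta_g=g$ with homogeneous Neumann condition. Subtracting from $\nabla\theta_g$ a field in $C_c^\infty(D_0)^d$ with divergence $g$ gives an element of $\Uc_0$.

(a) Suppose that a distribution $\mu$ on $\Gamma$ annihilates the constants and all $\theta_g|_\Gamma$. Let $\varphi$ be the harmonic function with Neumann datum $\mu$. Green's formula gives $\int\varphi g=0$ for all $g$ as above. So $\varphi$ is constant in $D_0$, hence in $\Omega$, and $\mu=0$. The Hahn--Banach theorem gives (a).

(b) For $x\in\Omega\setminus\overline{D_0}$ the vectors $\nabla\theta_g(x)$ span $\mathbb R^d$. Otherwise the same argument would show that the Neumann solution with a nonzero dipole source at $x$ is constant in $\Omega\setminus\{x\}$.

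Consider the group generated by the flows of fields in $\Uc_0$. By the inverse function theorem, the orbit of each $x\in\Omega\setminus\overline{D_0}$ contains a neighborhood of $x$. The points whose orbit meets $\Oc$ thus form an open and closed subset of $\Omega$, which is all of $\Omega$. By a partition of unity, $e$ is a finite sum of fields $e_i$ with $\Phi_i(\operatorname{supp}e_i)\subset\Oc$ for some $\Phi_i$ in the group.

Equation \eqref{eq:transport} transports $\psi$ as a one-form. For each $i$ in turn we run the flows composing $\Phi_i$, then set $b=0$ and add the push-forward of $e_i$ by means of $u^0$, and then run the flows backward. This adds $e_i$ to $\psi$. Each field is run equally long in the two directions, so its coefficient has mean zero.
\end{proof}

The next proposition, proved in Appendix \ref{app}, removes a slip at the wall.

\begin{Proposition}\label{prop:slip}
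Let $\bar y\in\Yb_T$ satisfy $\Rc(\bar y)\equiv0$ and
\begin{equation}\label{eq:slip}
(1+\gamma\Mc)\,\bar y|_\Gamma=\nabla_\Gamma h\qquad\text{for some }h\in C_c^\infty((0,T)\times\Gamma).
\end{equation}
For every $\delta>0$ there are $y\in\Xb_T$ and $t_*\in(0,T)$ such that $\Rc(y)\equiv0$, $y(0)=\bar y(0)$ and
\[
\|y(t_*)-\bar y(T)\|_{L^4}+\|\Mc y(t_*)-\Mc\bar y(T)\|_{L^4}<\delta .
\]
\end{Proposition}

We can now change the velocity while almost preserving the memory.

\begin{Proposition}\label{prop:kick}
Let $(y_0,w_0)\in\Vb\times D(A)$, $y_1\in\Lb$ and $\delta>0$. There are $t_*\in(0,\delta)$ and a controlled strong solution of \eqref{eq:sys} on $[0,t_*]$ with $\|y(t_*)-y_1\|_{L^4}+\|w(t_*)-w_0\|_{L^4}<\delta$.
\end{Proposition}

\begin{proof}
After a short free evolution we may assume $y_0\in D(A)$. By density we may also assume that $e=y_1-y_0$ is a solenoidal test field. Take $b$ and $u^0$ from Lemma \ref{lem:return}, and put $\xi(s)=\int_0^sb$. This field vanishes near $s=0$ and $s=1$.

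For small $\sigma>0$ choose a finite combination $y_0^\sigma$ of Stokes eigenfunctions with $\|y_0^\sigma-y_0\|_{H^2}\le\sigma$. Let $\psi$ solve \eqref{eq:transport} with $\psi(0)=y_0^\sigma$. It is smooth, vanishes on $\Gamma$, and is bounded in $C([0,1];H^2)$ uniformly in $\sigma$. Write $\Pb\psi=\psi-\nabla q$ with $\int_\Omega q=0$. Then $q=0$ near $s=0$ and $s=1$, and
\[
(\Pb\psi)_s+L_b\Pb\psi=\Pb u^0,\qquad\Pb\psi|_\Gamma=-\nabla_\Gamma q .
\]
On $[0,\sigma]$ define
\[
W(t)=\sigma^{-1}b(t/\sigma)+\lambda\xi(t/\sigma),\qquad Z(t)=\Pb\psi(t/\sigma),\qquad Y=W+(1+\gamma\Mc)^{-1}Z .
\]
Then $\Mc W(t)=\xi(t/\sigma)$, so $Y$ satisfies \eqref{eq:slip} with $T=\sigma$. By \eqref{eq:inv}, the field $(1+\gamma\Mc)^{-1}Z-Z$ is $O(\sigma)$ in $H^2$, and its time derivative is $O(1)$ in $H^2$. By \eqref{eq:pot},
\[
\Rc(Y)\equiv Z'+\sigma^{-1}L_bZ+F\equiv F\qquad\text{with }\|F\|_{L^\infty\Hb}\le C .
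\]
Apply Lemma \ref{lem:stab} with $\ep=T=\sigma$, $Y_1=W$, $S=0$, $a=C/\sigma$ and $r_0=y_0-y_0^\sigma$. Taking $F_0=F$ shows that $N\le C\sigma$. We obtain $\bar y=Y+r$ with $\Rc(\bar y)\equiv0$ and $\bar y(0)=y_0$, and \eqref{eq:L4} gives $\sup_t\|r\|_{L^4}\le C\sigma^{1/4}$. Since $Z(\sigma)=y_0^\sigma+e$ and $\Mc W(\sigma)=0$,
\[
\|\bar y(\sigma)-y_1\|_{L^4}\le C\sigma^{1/4},\qquad\|\Mc\bar y(\sigma)\|_{L^4}\le C\sigma .
\]
Fix $\sigma$ small and apply Proposition \ref{prop:slip}, recalling that $w=e^{-\lambda t}w_0+\Mc y$.
\end{proof}

\begin{Theorem}\label{th:approx}
Let $(y_0,w_0)\in\Vb\times D(A)$, $(y_1,w_1)\in\Lb\times\Lb$ and $T,\delta>0$. There are $T_*\in(0,T)$ and a controlled strong solution of \eqref{eq:sys} on $[0,T_*]$ such that
\[
\|y(T_*)-y_1\|_{L^4}+\|w(T_*)-w_1\|_{L^4}<\delta .
\]
\end{Theorem}

\begin{proof}
Let $w_*:[0,T/2]\to\Lb$ be the affine path from $w_0$ to $w_1$, and put $y_*=w_*'+\lambda w_*$. Let $h=T/(2N)$, with $N$ large. For $k=0,\dots,N-1$ we perform two operations. First we use Proposition \ref{prop:kick} with target $y_*(kh)$ and tolerance $h^2$. Then we let the system evolve without control for a time $h$.

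Let $e_k$ be the $L^4$ distance from the memory to $w_*(kh)$ at the beginning of step $k$, so that $e_0=0$. Suppose that $e_k\le1$. By Lemma \ref{lem:mild} with $K=0$, the free solution is strong for a time $h$ when $h$ is small. The path $(y_*,w_*)$ is compact in $\Lb\times\Lb$, and the free flow is continuous in time and Lipschitz in the data. After a time $t\le h$ of free evolution we therefore have
\[
\|y-y_*(kh+t)\|_{L^4}\le C(e_k+h^2)+o(1)\qquad(h\to0),
\]
uniformly in $k$ and $t$. Since $(w-w_*)'+\lambda(w-w_*)=y-y_*$, it follows that
\[
e_{k+1}\le(1+Ch)(e_k+h^2)+o(h).
\]
By induction $\max_{k\le N}e_k\to0$ as $h\to0$. One more use of Proposition \ref{prop:kick} brings the velocity within $h^2$ of $y_1$. The total time is at most $T/2+(N+1)h^2$, which is less than $T$ for large $N$.
\end{proof}

\subsection{Global stabilizability and the optimal decay rate}
We now state the main result. The case $w_0=0$ is the integral equation \eqref{eq:model}.

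\begin{Theorem}\label{th:main}
Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be bounded, connected and of class $C^\infty$, and let $\Oc\subset\Omega$ be open and nonempty. Let $\eta,\kappa,\lambda>0$ and $f_\infty\in L^2(\Omega)^d$, let $y_\infty\in D(A)$ be any solution of \eqref{eq:steady}, and let
\[
0<\nu<\nu_0=\lambda+\frac\kappa\eta .
\]
There is a finite-rank operator $\mathbf K\in\mathcal L(\Hb\times\Hb,L^2(\Omega)^d)$, with range in $C_c^\infty(\Oc)^d$, with the following property. For every $(y_0,w_0)\in\Vb\times D(A)$ and every $T>0$ there are $T_*\in(0,T)$ and a control $u_*$ on $(0,T_*)$ such that \eqref{eq:sys} with
\[
u(t)=\begin{cases}u_*(t),&t<T_*,\\[1mm]
\mathbf K\Big(y(t)-y_\infty,\ e^{-\lambda t}w_0+\displaystyle\int_0^te^{-\lambda(t-s)}y(s)\,ds-\frac{y_\infty}\lambda\Big),&t\ge T_*,\end{cases}
\]
has a unique global strong solution. For a constant $C$ depending on the data and on $u_*$,
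\begin{align*}
\|y(t)-y_\infty\|_{\Vb}+\|w(t)-w_\infty\|_{H^2}&\le Ce^{-\nu t}\quad\text{for all }t\ge0,\\
\|y(t)-y_\infty\|_{H^2}+\|p(t)-p_\infty\|_{H^1}+\|u(t)\|&\le Ce^{-\nu t}\quad\text{for a.e. }t\ge T_*+1.
\end{align*}
The same $T_*$, $u_*$ and $C$ serve for all data in a neighborhood of $(y_0,w_0)$ in $\Vb\times D(A)$.
\end{Theorem}

\begin{proof}
We may assume $T\le1$. Take $\mathbf K$ and $\delta_0$ from Theorem \ref{th:local}. Theorem \ref{th:approx} with target $(y_\infty,w_\infty)$ gives $T_*$ and $u_*$ such that the state at time $T_*$ lies in $\Vb\times D(A)$ and satisfies \eqref{eq:basin}. By the continuous dependence noted after Lemma \ref{lem:stab}, this remains true for nearby data, with uniform bounds on $[0,T_*]$. Theorem \ref{th:local}, started at $T_*$, completes the proof.
\end{proof}

Call $(y_0,w_0)\in\Vb\times D(A)$ \emph{fast} if some control produces a global strong solution with $\|y(t)-y_\infty\|_{H^2}\le Ce^{-\nu t}$ for a.e. large $t$ and some $\nu>\nu_0$. To show that such data are exceptional, we evaluate a Laplace transform at the zero of the effective viscosity. This device is used for the linear heat equation with memory in \cite{IvP}.

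\begin{Theorem}\label{th:sharp}
Let $y_\infty\in D(A)$ be any steady state, and suppose that there is a ball $D\Subset\Omega\setminus\overline\Oc$.
\begin{itemize}
\item[(a)] If $(y_0,w_0)$ is fast, then $\Delta\curl(w_0-w_\infty)\in L^2(D)$.
\item[(b)] The velocities $y_0$ for which $(y_0,0)$ is fast lie in a proper affine subspace of $\Vb$.
\end{itemize}
In particular, the data that are not fast are dense, both for \eqref{eq:sys} and for \eqref{eq:model}.
\end{Theorem}

\begin{proof}
(a) Let $\mathcal N=(z\cdot\nabla)z+(y_\infty\cdot\nabla)z+(z\cdot\nabla)y_\infty$. Then $\|\mathcal N\|_{H^1}\le C(\|z\|_{H^2}+\|z\|_{H^2}^2)$. The control vanishes in $D$, so there
\[
\curl\big(z_t-\eta\Delta z-\kappa\Delta m+\mathcal N\big)=0 .
\]
Take Laplace transforms for $\Re\mu>0$, using $\hat m=(m_0+\hat z)/(\mu+\lambda)$. In $\mathcal D'(D)$ we get
\begin{equation}\label{eq:lap}
\eta(\mu+\nu_0)\Delta\curl\hat z+\kappa\Delta\curl m_0=(\mu+\lambda)\curl\big(\mu\hat z-z_0+\widehat{\mathcal N}\big).
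\end{equation}
The functions $\hat z$ and $\widehat{\mathcal N}$ are holomorphic for $\Re\mu>-\nu$, with values in $H^2$ and $H^1$ respectively. So \eqref{eq:lap} holds in that half-plane. At $\mu=-\nu_0$ it reads
\begin{equation}\label{eq:lap0}
\eta\Delta\curl m_0-\curl z_0=\curl\big(\nu_0\hat z(-\nu_0)-\widehat{\mathcal N}(-\nu_0)\big).
\end{equation}
This proves (a).

(b) Let $(y_0,0)$ be fast. Then $m_0=-y_\infty/\lambda$, and (a) gives $y_\infty\in H^3_{\rm loc}(D)$. We claim that the right side of \eqref{eq:lap0} belongs to $H^{1/4}_{\rm loc}(D)$.

By \eqref{eq:lap}, $\Delta\curl\hat z$ is continuous with values in $L^2(D)$ on a small circle around $-\nu_0$. Cauchy's formula and interior elliptic regularity give $\hat z(-\nu_0)\in H^3_{\rm loc}(D)$. This settles the terms linear in $z$.

For the quadratic term, note that in $D$
\[
(\partial_t-\eta\Delta)\curl v=\curl\big(\gamma(z-\lambda m)-\mathcal N\big)\in L^1(0,\infty;L^2(D)),
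\]
with $v\in L^1(0,\infty;H^2)$ and $v(0)\in H^1$. On $\mathbb R^d$, the norm of $e^{t(\eta\Delta-1)}$ from $L^2$ to $H^{5/4}$ is at most $Ct^{-5/8}e^{-t/2}$, which lies in $L^{4/3}(0,\infty)$. A cutoff and Duhamel's formula give $v\in L^{4/3}(0,\infty;H^{9/4}_{\rm loc}(D))$. The same holds for $m$, because $m'+\nu_0m=v$, and hence for $z$. Agmon's inequality gives $e^{\nu_0t}z\in L^4(0,\infty;L^\infty)$. By the local form of $\|z\otimes z\|_{H^{9/4}}\le C\|z\|_{L^\infty}\|z\|_{H^{9/4}}$, we get $\int_0^\infty e^{\nu_0t}z\otimes z\,dt\in H^{9/4}_{\rm loc}(D)$. This proves the claim.

Consequently, if $(y_0,0)$ and $(\tilde y_0,0)$ are both fast, then $\curl(y_0-\tilde y_0)\in H^{1/4}_{\rm loc}(D)$. This condition defines a proper linear subspace of $\Vb$.
\end{proof}

\appendix
\section{Boundary Layers with Memory}\label{app}

We prove Proposition \ref{prop:slip}. Near $\Gamma$ let $n=\nabla\rho$. We use the fast variables $\tau=t/\ep^2$ and $\zeta=\rho/\ep$, and write $\av{\cdot}$ for the mean over $\tau\in[0,2\pi]$. For a tangent field $U$ on $\Gamma$ put
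\[
\Qc(U)=\nabla^\Gamma_UU+2(\dv_\Gamma U)U,
\]
where $\nabla^\Gamma$ is the covariant derivative.

\subsection{Choice of the oscillations}
We first reduce to the case
\begin{equation}\label{eq:slipQ}
(1+\gamma\Mc)\,\bar y|_\Gamma=-\sum_j\Qc(U_j),
\end{equation}
where the sum is finite and each $U_j$ is a field of $\Uc_0$ multiplied by a function in $C_c^\infty(0,T)$.

Let $\mathcal C$ be the closure in $C^\infty([0,T]\times\Gamma)$ of the set of such right sides. It is closed under addition. We have
\[
\Qc(\nabla_\Gamma\theta)=2\dv_\Gamma(\nabla_\Gamma\theta\otimes\nabla_\Gamma\theta)-\tfrac12\nabla_\Gamma|\nabla_\Gamma\theta|^2 .
\]
Let $H>0$ be smooth on $\Gamma$. By Nash's embedding theorem \cite{Nash}, the product of $H$ with the metric of $\Gamma$ equals $\sum_j d\theta_j\otimes d\theta_j$ for finitely many smooth functions $\theta_j$. Then $\sum_j\Qc(\nabla_\Gamma\theta_j)=\frac{5-d}2\nabla_\Gamma H$. Constants can be added to $H$, so Lemma \ref{lem:return}(a) shows that $\beta(t)^2\nabla_\Gamma h_0\in\mathcal C$ for all $\beta\in C_c^\infty(0,T)$ and $h_0\in C^\infty(\Gamma)$. Every function in $C_c^\infty(0,T)$ is a difference of two such squares, and sums of products are dense in $C_c^\infty((0,T)\times\Gamma)$. Hence $\nabla_\Gamma h\in\mathcal C$.

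By \eqref{eq:inv}, we can thus achieve \eqref{eq:slipQ} by an arbitrarily small smooth tangential change of the trace, vanishing near $t=0$. Lift this change by the stationary Stokes problem, and remove the resulting small residual by Lemma \ref{lem:stab} with $\ep=\ep_0$. This changes $\bar y$ arbitrarily little in $C([0,T];H^1)$ and preserves $\bar y(0)$. So we may assume \eqref{eq:slipQ}.

Let $k_j=4^j$, $\beta_j=(k_j/2\eta)^{1/2}$ and $\alpha_j=(1+i)\beta_j$. Define
\begin{gather*}
W_0=\sum_j2k_j^{1/2}U_j\cos k_j\tau,\qquad \Xi=\sum_j2k_j^{-1/2}U_j\sin k_j\tau,\\
a_0=-\sum_j2k_j^{1/2}\,U_j|_\Gamma\,\Re\, e^{ik_j\tau-\alpha_j\zeta},
\end{gather*}
so that $\partial_\tau\Xi=W_0$. Here and below, boundary data for a layer are extended constantly along the normals and multiplied by a fixed cutoff in $\rho$, equal to one near $\Gamma$.

By lacunarity,
\[
\zeta^2|\partial_\zeta a_0|\le C\max_j\|U_j\|_{L^\infty}\sum_j(\beta_j\zeta)^2e^{-\beta_j\zeta}\le C\max_j\|U_j\|_{L^\infty},
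\]
with $C$ independent of the number of terms. Replacing each $U_j$ by $L$ copies of $L^{-1/2}U_j$ preserves \eqref{eq:slipQ}. Taking $L$ large and renumbering, we may assume
\begin{equation}\label{eq:hardy}
\zeta^2|\partial_\zeta a_0|\le c_*/2 .
\end{equation}

From now on $\bar y$ and the $U_j$ are fixed. Given $\vartheta\in(0,1)$, write
\[
\bar y=y^s+y^r,\qquad y^r\in\Xb_T,\qquad\|y^r\|_{\Xb_T}\le\vartheta,
\]
with $y^s$ smooth and solenoidal. To do so, subtract a smooth lifting of the trace and approximate the difference by Stokes eigenfunctions with smooth coefficients. Constants $C$ below are independent of $\vartheta$ and $\ep$, while $C_\vartheta$ may depend on $y^s$.

For $k\in\mathbb Z\setminus\{0\}$, the choice $G=\ep^2e^{ik\tau}g/(ik)$ gives
\begin{equation}\label{eq:osc}
[e^{ik\tau}g]_\ep\le C\big(\ep\|g\|_{L^2\Hb}+\ep^2\|g\|_{L^\infty\Hb}+\ep^2\|g'\|_{L^2\Vb'}\big).
\end{equation}
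If $g$ is smooth and vanishes near $t=0$, two integrations by parts give
\begin{equation}\label{eq:Mosc}
\Mc(e^{ik\tau}g)=\ep^2(ik)^{-1}e^{ik\tau}g+O(\ep^4),
\end{equation}
and the same holds for all derivatives in $x$.

\subsection{The smooth part}
We construct a smooth solenoidal field $Y^s$ such that
\begin{equation}\label{eq:Ys}
Y^s|_\Gamma=0,\qquad Y^s(0)=y^s(0),\qquad\Rc(Y^s)\equiv\Rc(y^s)+F^s,\qquad[F^s]_\ep\le C_\vartheta\ep .
\end{equation}

\emph{Profiles.} A profile is a real finite sum of terms $g(t,x)\zeta^le^{-\alpha\zeta}e^{ik\tau}$ with integers $l\ge0$ and $k$, and $\Re\alpha>0$. The coefficient $g$ is smooth, supported in a fixed collar of $\Gamma$, and zero near $t=0$. As in \cite{IS}, $x$ and $\zeta$ are treated as independent variables.

For a tangential profile $a$, meaning $a\cdot n=0$, put
\[
\Psi=-\int_\zeta^\infty a\,d\zeta,\qquad a^\sharp_i=\sum_j\partial_{x_j}(n_j\Psi_i-\Psi_jn_i).
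\]
At $\zeta=\rho/\ep$, the field $a+\ep a^\sharp$ is the divergence of the skew tensor $\ep(n_j\Psi_i-\Psi_jn_i)$, so it is solenoidal. On $\Gamma$ we have $a^\sharp\cdot n=-\dv_\Gamma\Psi$, which has integral zero.

The layer operator is
\[
\Pc a=\partial_\tau a-\eta\partial_\zeta^2a-\kappa\partial_\zeta^2\Mc\av a .
\]
For a tangential profile $g$, the equation $\Pc a+g=0$ can be solved among tangential profiles, one Fourier mode at a time. For $k\ne0$ the value on $\Gamma$ at $\zeta=0$ can be prescribed. The mean is determined uniquely, by \eqref{eq:inv}, and satisfies
\begin{equation}\label{eq:mean}
\eta(1+\gamma\Mc)\av a|_{\zeta=0}=\int_0^\infty\zeta\av g\,d\zeta .
\end{equation}

\emph{The expansion.} Let $y_1=-L_\Xi y^s$. This field is smooth, solenoidal, tangent to $\Gamma$ and of mean zero in $\tau$. We take $Y^s=Y^o+Y^i$ with
\begin{align*}
Y^o&=\ep^{-1}W_0+(y^s+W_1)+\ep(W_2+y_1+\ell_1)+\ep^2\ell_2,\\
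Y^i&=\ep^{-1}a_0+(a_0^\sharp+a_1)+\ep(a_1^\sharp+a_2)+\ep^2a_2^\sharp .
\end{align*}
Here $a_1,a_2$ are tangential profiles, $W_1,W_2$ are harmonic gradients with mean zero in $\tau$, and $\ell_1,\ell_2$ are smooth solenoidal fields, with $\ell_1$ independent of $\tau$. All of them will be trigonometric polynomials in $\tau$ that vanish near $t=0$.

We have $\Rc(Y^s)=\Rc(Y^o)+\Pb I$, where
\[
I=(\partial_t-\eta\Delta-\kappa\Delta\Mc)Y^i+(Y^s\cdot\nabla)Y^i+(Y^i\cdot\nabla)Y^o .
\]
Since $W_0$ is tangent to $\Gamma$, we can write $W_0\cdot n=\rho W_\flat=\ep\zeta W_\flat$ with $W_\flat$ smooth. The term of order $\ep^{-3}$ in $I$ is then $\Pc a_0=0$. Using \eqref{eq:Mosc}, we find profiles $I_1,I_2$ and $c>0$ with
\[
I=\ep^{-2}I_1+\ep^{-1}I_2+O(e^{-c\zeta}).
\]
The first profile is
\[
I_1=\Pc a_1+N_1+\big\{\Pc a_0^\sharp-\eta(2n\cdot\nabla_x+\Delta\rho)\partial_\zeta a_0+(y^s\cdot n)\partial_\zeta a_0\big\},
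\]
where the terms in braces have mean zero and
\[
N_1=((W_0+a_0)\cdot\nabla_x)a_0+(a_0\cdot\nabla)W_0+\big(\zeta W_\flat+(W_1+a_0^\sharp)\cdot n\big)\partial_\zeta a_0 .
\]
The second profile has the form
\[
I_2=\Pc a_2+(\ell_1\cdot n)\partial_\zeta a_0+N_2,
\]
where $N_2$ depends only on $y^s,y_1,W_0,W_1,W_2,a_0,a_1$. In particular, $N_2$ contains the leading memory term of $a_0$ given by \eqref{eq:Mosc}.

Normal components are absorbed by the pressure. Indeed, for a profile $g$ and $\pi=-\int_\zeta^\infty g\cdot n\,d\zeta$,
\begin{equation}\label{eq:press}
(g\cdot n)n=\nabla\big[\ep\pi(t,\tau,x,\rho/\ep)\big]-\ep\nabla_x\pi .
\end{equation}
Thus the normal part of $I_1$ only adds a known term to $N_2$, and that of $I_2$ only contributes to the remainder.

\emph{The first corrector.} Define $W_1$ by the Neumann condition $W_1\cdot n=-a_0^\sharp\cdot n$ on $\Gamma$ at $\zeta=0$. Choose $a_1$ so that the tangential part of $I_1$ vanishes and $a_1-\av{a_1}=-(W_1+a_0^\sharp)$ on $\Gamma$ at $\zeta=0$. The boundary condition at order one now reduces to
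\begin{equation}\label{eq:match}
\av{a_1}|_{\zeta=0}=-\bar y\quad\text{on }\Gamma .
\end{equation}

To verify this, we compute the moment in \eqref{eq:mean}. Distinct frequencies do not interact in the mean. So consider one index $j$, drop it from the notation, and put $V=2k^{1/2}U$. On $\Gamma$ we have $W_\flat=-\dv_\Gamma W_0$, and hence
\[
\zeta W_\flat+(W_1+a_0^\sharp)\cdot n=-(\dv_\Gamma V)\,\Re\Big[e^{ik\tau}\Big(\zeta-\frac{1-e^{-\alpha\zeta}}\alpha\Big)\Big].
\]
The tangential part of $\av{N_1}$ on $\Gamma$ is therefore
\[
\tfrac12\big(|1-e^{-\alpha\zeta}|^2-1\big)\nabla^\Gamma_VV-\tfrac12\Re\Big[\Big(\zeta-\frac{1-e^{-\bar\alpha\zeta}}{\bar\alpha}\Big)\alpha e^{-\alpha\zeta}\Big](\dv_\Gamma V)V .
\]
Using $\alpha^2=2i\beta^2$ and $\alpha/\bar\alpha=i$, we find
\[
\int_0^\infty\zeta\big(|1-e^{-\alpha\zeta}|^2-1\big)d\zeta=\frac1{4\beta^2},\qquad
\Re\int_0^\infty\zeta\Big(\zeta-\frac{1-e^{-\bar\alpha\zeta}}{\bar\alpha}\Big)\alpha e^{-\alpha\zeta}d\zeta=-\frac1{2\beta^2}.
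\]
The moment is thus $\Qc(V)/(8\beta^2)=\eta\Qc(U)$. Summing over $j$ and using \eqref{eq:mean}, we obtain
\[
(1+\gamma\Mc)\av{a_1}|_{\zeta=0}=\sum_j\Qc(U_j)\quad\text{on }\Gamma .
\]
For $\kappa=0$ this is the streaming law \cite[(1.7)]{LLWZ}. Together with \eqref{eq:slipQ} it proves \eqref{eq:match}.

\emph{The second corrector.} The remaining terms are chosen in the following order. All boundary values are taken on $\Gamma$ at $\zeta=0$.
\begin{enumerate}
\item Define $W_2$ by $W_2\cdot n=-(a_1^\sharp-\av{a_1^\sharp})\cdot n$. Then $N_2$ is known.
\item Choose $\av{a_2}$ to cancel the tangential mean of $I_2$. This does not involve $\ell_1$, since $(\ell_1\cdot n)\partial_\zeta a_0$ has mean zero.
\item Let $\ell_1$ be the Stokes lifting of $-\av{a_1^\sharp+a_2}$, which has zero flux.
\item Choose $a_2-\av{a_2}$ to cancel the rest of the tangential part of $I_2$, with the tangential boundary value $-(W_2+y_1+a_1^\sharp-\av{a_1^\sharp})$.
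\item Let $\ell_2$ be the Stokes lifting of $-a_2^\sharp$, which also has zero flux.
\end{enumerate}
Now $Y^s|_\Gamma=0$. By \eqref{eq:press}, $\Pb I=\Pb g$ with $|g|\le C_\vartheta e^{-c\rho/\ep}$. Hardy's inequality gives $[\Pb I]_\ep\le C_\vartheta\ep^{3/2}$.

\emph{The outer residual.} By \eqref{eq:pot},
\[
\Rc(Y^o)\equiv\Rc(y^s)+\ep^{-1}\big(\partial_\tau y_1+L_{W_0}y^s\big)+\big\{\Pb\partial_\tau\ell_2+L_{W_1}y^s+L_{W_0}(y_1+\ell_1)\big\}+O(\ep),
\]
with the remainder measured in $L^\infty\Hb$. The coefficient of $\ep^{-1}$ vanishes by the definition of $y_1$. The terms in braces have mean zero in $\tau$; for $L_{W_0}y_1$ this holds because $\av{\cos k_i\tau\sin k_j\tau}=0$ for all $i,j$. Hence \eqref{eq:osc} completes the proof of \eqref{eq:Ys}.

For later use, write $Y^s=y^s+\ep^{-1}W_0+W_1+\Lambda$ and $\Lambda=\ep^{-1}a_0+\Lambda_1$. The fields $W_0,W_1,a_0$ and the exponents in the profiles do not depend on $\vartheta$, and
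\begin{equation}\label{eq:Lam}
|\Lambda_1|\le C_\vartheta\big(e^{-c\rho/\ep}+\ep\big),\qquad|\nabla\Lambda_1|\le C_\vartheta\big(\ep^{-1}e^{-c\rho/\ep}+\ep\big).
\end{equation}

\subsection{The rough part}
The field $y^r$ has too few derivatives for the preceding expansion. Instead we use $J=(1+\ep^2A)^{-1}$, which regularizes and imposes the no-slip condition at the same time. The spectral theorem gives
\begin{equation}\label{eq:J0}
\ep\|Jg\|_{\Vb}\le\|g\|,\qquad\ep\|Jg\|\le\|g\|_{\Vb'},\qquad\|Jg\|_{\Vb'}\le\|g\|_{\Vb'} .
\end{equation}

\begin{Lemma}\label{lem:J}
For $g\in\Hb\cap H^1(\Omega)^d$ and $\ep\le1$ we have $\|\nabla Jg\|+\ep\|AJg\|\le C\ep^{-1/2}\|g\|_{H^1}$.
\end{Lemma}

\begin{proof}
Let $\phi=Jg$ and $Q=\|\nabla\phi\|+\ep\|A\phi\|$. Test $\phi+\ep^2A\phi=g$ with $A\phi$. Since $g\in\Hb$, integration by parts gives
\[
\|\nabla\phi\|^2+\ep^2\|A\phi\|^2=-(g,\Delta\phi)\le\|\nabla g\|\|\nabla\phi\|+\|g\|_{L^2(\Gamma)}\|\nabla\phi\|_{L^2(\Gamma)} .
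\]
The trace inequality gives $\|\nabla\phi\|_{L^2(\Gamma)}\le C\|\nabla\phi\|^{1/2}\|A\phi\|^{1/2}\le C\ep^{-1/2}Q$. Hence $Q^2\le C\ep^{-1/2}\|g\|_{H^1}Q$.
\end{proof}

For smooth $U$, the operator $L_U$ is bounded from $H^2$ to $H^1$, from $H^1$ to $\Hb$, and from $L^2$ to $\Vb'$. Therefore $g_j=L_{U_j}y^r$ satisfies
\[
\|g_j\|_{L^2H^1}+\|g_j\|_{L^\infty\Hb}+\|g_j'\|_{L^2\Vb'}\le C\vartheta .
\]
Define
\[
y^c=-\ep JL_\Xi y^r=-\ep\sum_j2k_j^{-1/2}\sin(k_j\tau)Jg_j,\qquad Y=Y^s+y^r+y^c .
\]
Then $Y\in\Xb_T$ and $Y(0)=\bar y(0)$. By \eqref{eq:J0} and Lemma \ref{lem:J},
\begin{equation}\label{eq:yc}
\ep^{-1}\|y^c\|_{L^\infty\Hb}+\|y^c\|_{L^\infty\Vb}\le C\vartheta,\qquad\|y^c\|_{L^2\Vb}+\ep\|Ay^c\|_{L^2\Hb}\le C\vartheta\ep^{1/2}.
\end{equation}

Expand $\Rc(Y)-\Rc(Y^s)$ and $\Rc(\bar y)-\Rc(y^s)$, and use \eqref{eq:pot}, \eqref{eq:Ys} and $\Rc(\bar y)\equiv0$. This gives $\Rc(Y)\equiv F:=F^s+R_1+\dots+R_5$, where
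\begin{gather*}
R_1=(y^c)'+\ep^{-1}L_{W_0}y^r,\qquad R_2=\eta Ay^c+\kappa A\Mc y^c,\qquad R_3=L_{W_1}y^r+\ep^{-1}L_{W_0}y^c,\\
R_4=B_s(\Lambda,y^r+y^c),\qquad R_5=B_s(\bar y+W_1+\tfrac12y^c,\,y^c).
\end{gather*}
For all terms except $R_3$ we use $[R]_\ep\le\|R\|_{L^2\Vb'}+\ep\|R\|_{L^2\Hb}$. We take $\ep$ small in terms of $\vartheta$.

\emph{The terms $R_1$ and $R_2$.} Since $1-J=\ep^2AJ$,
\[
R_1=2\ep\sum_j\big(k_j^{1/2}\cos(k_j\tau)AJg_j-k_j^{-1/2}\sin(k_j\tau)Jg_j'\big).
\]
Lemma \ref{lem:J}, \eqref{eq:J0} and \eqref{eq:yc} give $[R_1]_\ep+[R_2]_\ep\le C\vartheta\ep^{1/2}$.

\emph{The term $R_3$.} It is a fixed finite combination of terms $e^{ik\tau}g$ with $k\ne0$, where $g=L_Uy^r$ or $g=L_UJg_j$ for a fixed smooth field $U(t,x)$. In both cases
\[
\|g\|_{L^2\Hb}\le C\vartheta\ep^{-1/2},\qquad\|g\|_{L^\infty\Hb}+\|g'\|_{L^2\Vb'}\le C\vartheta\ep^{-1}.
\]
Thus \eqref{eq:osc} gives $[R_3]_\ep\le C\vartheta\ep^{1/2}$.

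\emph{The term $R_4$.} The field $\Lambda$ is solenoidal, and $|\Lambda|+\ep|\nabla\Lambda|\le C\ep^{-1}e^{-c\rho/\ep}+C_\vartheta\ep$ by \eqref{eq:Lam}. Hence, for $\phi\in\Vb$,
\[
\|B_s(\Lambda,\phi)\|_{\Vb'}+\ep\|B_s(\Lambda,\phi)\|\le C\big\|e^{-c\rho/\ep}\big(\ep^{-1}|\phi|+|\nabla\phi|\big)\big\|+C_\vartheta\ep\|\nabla\phi\| .
\]
For $\phi=y^c$, Hardy's inequality bounds the first term on the right by $C\|\nabla y^c\|$. For $\phi=y^r$ we use the trace theorem on the surfaces $\Gamma_l=\{\rho=l\}$, for small $l$. It gives $\|\nabla y^r\|_{L^2(\Gamma_l)}\le C\|y^r\|_{H^2}$, and then $\|y^r\|_{L^2(\Gamma_l)}\le Cl\|y^r\|_{H^2}$. Integrating in $l$ bounds the same term by $C\ep^{1/2}\|y^r\|_{H^2}$. Therefore $[R_4]_\ep\le C\vartheta\ep^{1/2}+C_\vartheta\ep$.

\emph{The term $R_5$.} Its first argument is solenoidal and bounded in $L^\infty H^1$. So
\[
\|R_5\|_{\Vb'}\le C\|y^c\|_{L^3}\le C\|y^c\|^{1/2}\|\nabla y^c\|^{1/2},\qquad\|R_5\|\le C\|\nabla y^c\|^{1/2}\|Ay^c\|^{1/2}.
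\]
By \eqref{eq:yc}, $[R_5]_\ep\le C\ep^{3/4}$.

Adding these bounds, we arrive at
\begin{equation}\label{eq:F}
[F]_\ep\le C\vartheta\ep^{1/2}+C_\vartheta\ep^{3/4}.
\end{equation}

\subsection{Proof of Proposition \ref{prop:slip}}
We apply Lemma \ref{lem:stab} with
\[
Y_1=\ep^{-1}W_0+W_1+\Lambda,\qquad Y_2=\bar y+y^c,\qquad S=\ep\nabla\Xi,\qquad r_0=0 .
\]
We have $S_t=\ep^{-1}\nabla W_0+O(\ep)$. By \eqref{eq:hardy} and \eqref{eq:Lam},
\[
|\nabla Y_1-S_t|\le C+C_\vartheta\ep+\Big(\frac{c_*}2+C_\vartheta\ep\Big)\rho^{-2}.
\]
Together with \eqref{eq:Lam} and \eqref{eq:yc}, this shows that \eqref{eq:hyp} holds with a constant $M$ independent of $\vartheta$, once $\ep$ is small in terms of $\vartheta$. Let $c_0$ correspond to this $M$, and fix $\vartheta$ so that $C\vartheta\le c_0/2$ in \eqref{eq:F}. For all small $\ep$ we obtain $y=Y+r\in\Xb_T$ with
\[
\Rc(y)\equiv0,\qquad y(0)=\bar y(0),\qquad\|r\|_{L^2\Vb}\le C\ep^{1/2}.
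\]

It remains to estimate
\[
y-\bar y=\big(\ep^{-1}W_0+W_1+\ep^{-1}a_0\big)+\big(\Lambda_1+y^c+r\big).
\]
The second bracket tends to zero in $L^2(0,T;L^4)$ as $\ep\to0$. The first bracket vanishes on a fixed interval ending at $T$, and by \eqref{eq:Mosc} its image under $\Mc$ is $O(\ep)$ uniformly. Hence $\Mc(y-\bar y)\to0$ in $C([0,T];L^4)$.

Choose $T_1<T$ in that final interval, so close to $T$ that $(\bar y,\Mc\bar y)$ stays within $\delta/2$ of its final value in $L^4\times L^4$ on $[T_1,T]$. For small $\ep$ there is $t_*\in(T_1,T)$ with
\[
\|(y-\bar y)(t_*)\|_{L^4}+\|\Mc(y-\bar y)(t_*)\|_{L^4}<\delta/2 .
\]
This completes the proof. \qed

\end{document}
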